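\documentclass[11pt]{amsart}

\usepackage[letterpaper,hmargin=1.1in,vmargin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\II{\mathbb{I}}
\newcommand\DD{\mathcal{D}}
\newcommand\WW{\mathcal{W}}
\newcommand\id{\mathrm{Id}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\defn[1]{\textbf{#1}}
\newcommand\bset[2]{\bigl\{ {#1} \,:\, {#2} \bigr\}}
\newcommand\ip[2]{\langle {#1},{#2} \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\low}{low}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title[Approximating spectrahedral shadows by polytopes]{Approximating bounded
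spectrahedral shadows by polytopes with small semidefinite lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Spectrahedral shadows are the affine images of spectrahedra. We show that every
bounded spectrahedral shadow of size $n$ is approximated within a factor
$1-\eps$, about its centroid, by a polytope that is itself a spectrahedral
shadow of size polynomial in $n$ and $\log(1/\eps)$. For the positive
semidefinite matrices of trace one, the lift of the polytope is rational and
computable in polynomial time. This is a semidefinite counterpart to the
polyhedral approximation of the second order cone by Ben-Tal and Nemirovski
(2001). We also show that it is $\exists\R$-complete to decide whether a linear
image of the positive semidefinite cone has a face of codimension one.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

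A \defn{spectrahedron} of order $n$ is a set $\{y : A(y) \succeq 0\}$, where
$A(y)$ is a real symmetric $n\times n$-matrix that depends affinely on $y$. Its
image
\[
    S \ = \ \bset{\pi(y)}{A(y) \succeq 0}
\]
under an affine map $\pi$ is a \defn{spectrahedral shadow} of \defn{size} $n$,
and the pair $(A,\pi)$ is a \defn{semidefinite lift} of $S$. The lift is
\defn{linear} if $A(y)$ is diagonal. Affine images and affine sections do not
increase the size, and sizes add under intersection. The basic example is the
\defn{spectraplex}
\[
    \DD_n \ = \ \bset{X \in \R^{n\times n}_{\mathsf{sym}}}{X \succeq 0,\ \tr X = 1}.
\]

Among spectrahedra, polyhedra are very special. Ramana~\cite{Ram} showed that a
spectrahedron is polyhedral only if it is cut out by a diagonal block of its
matrix map. Bhardwaj, Rostalski, and Sanyal~\cite{BRS} showed that every face
of codimension one splits off such a block, and derived a normal form and a
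test for polyhedrality. In particular, a spectrahedron of order $n$ has at most
$n$ facets. With a view to extended formulations, a footnote in~\cite{BRS}
raises the question of facets of \emph{projected} spectrahedra. In this paper
we ask how special polytopes are among spectrahedral shadows. It turns out that
at polynomial cost every bounded shadow can be made a polytope by an
exponentially small perturbation.

\begin{thm}\label{thm:main}
Let $S$ be a non-empty bounded spectrahedral shadow of size $n$ with centroid at
the origin and let $0<\eps\le\frac12$. Then there is a polytope $P$ with
\[
    (1-\eps)S \ \subseteq \ P \ \subseteq \ S
\]
that is a spectrahedral shadow of size $(n+\log_2\frac1\eps)^{O(1)}$.
\end{thm}

The exponent is an absolute constant, so the bound does not depend on the
coefficients of the given lift. The new lift projects onto $P$ exactly. All
these polytopes are obtained from one family.

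\begin{thm}\label{thm:plex}
For $n\ge1$ and $0<\eps\le\frac12$ there is a rational polytope $P_{n,\eps}$
with
\[
    (1-\eps)\DD_n+\tfrac{\eps}{n}\id \ \subseteq \ P_{n,\eps} \ \subseteq \ \DD_n
\]
that is a spectrahedral shadow of size $(n+\log_2\frac1\eps)^{O(1)}$. For
$\eps=2^{-k}$, a rational lift of $P_{n,\eps}$ can be computed in time
polynomial in $n$ and $k$.
\end{thm}

The model for these statements is the theorem of Ben-Tal and
Nemirovski~\cite{BN} that the $n$-dimensional ball is approximated within
$\eps$ by a polytope with a linear lift of size $O(n\log\frac1\eps)$. Braun,
Fiorini, Pokutta, and Steurer~\cite{BFPS} showed that linear lifts cannot do
the same for spectrahedra. Fawzi~\cite{Faw} proved that, for fixed $\eps$, any
polytope with the inclusions of Theorem~\ref{thm:plex} needs linear lifts of
size $\exp(\Omega(\sqrt n))$, and Song and Parrilo~\cite{SP} extended this to
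lifts with small semidefinite blocks. By Theorem~\ref{thm:plex}, the
obstruction lies only in the polyhedrality of the lift and not in that of the
approximating body. In particular, the linear and semidefinite extension
complexities of $P_{n,1/2}$ are far apart; compare the question
in~\cite{GPT13}. The closest positive result in the literature that we know of
is due to Fawzi, Saunderson, and Parrilo~\cite{FSP}. They found small
semidefinite lifts of trigonometric cyclic polytopes, which approximate the
convex hull of the trigonometric moment curve.

It is easy to approximate $\DD_n$ by polytopes. The difficulty is to retain a
small lift. For instance, imposing $v^TXv\ge0$ only for $v\in\{\pm1\}^n$ gives
the cone of valid inequalities of the cut polytope, which has no lift of
polynomial size~\cite{LRS}. Our construction has two parts:

\begin{center}
\begin{tabular}{l@{\quad}l}
(Approximation) & define $P_{n,\eps}$ by exponentially many inequalities, and\\
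(Certification) & derive each of them by sums of squares of bounded degree.
\end{tabular}
\end{center}

In Section~\ref{sec:polytope} we replace the convex function $\tr X^{-1}$ by
its quadratic Taylor polynomials at the points of a fine lattice. Each of these
is made piecewise linear on a much finer grid, in coordinates in which it is
diagonal. These coordinates change from one lattice point to the next.
Section~\ref{sec:cert} provides an inequality for integers written in binary
which is strong enough to absorb the resulting errors. In
Section~\ref{sec:algorithm} we obtain the lift as a moment relaxation of fixed
degree. This degree is large, and the construction is not meant for
computations.

We close with the algorithmic side of the question in~\cite{BRS}. Recall that
$\exists\R$ is the class of problems that reduce in polynomial time to the real
solvability of a system of polynomial equations with integer coefficients.

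\begin{thm}\label{thm:facets}
Given a surjective rational linear map $\pi:\R^{n\times n}_{\mathsf{sym}}\to\R^d$,
it is $\exists\R$-complete to decide whether the image of the positive
semidefinite cone has a face of codimension one. The problem remains hard for
images that are closed and pointed.
\end{thm}

{\bf Convention.} From Section~\ref{sec:polytope} on we approximate only the
spectraplex. The following argument shows that nothing is lost.

\begin{prop}
Theorem~\ref{thm:plex} implies Theorem~\ref{thm:main}.
\end{prop}

\begin{proof}
As $S$ is bounded, $\pi$ is constant along the kernel of the linear part of
$A$. So $S$ is an affine image of an affine section of the positive
semidefinite cone, and $d=\dim S\le n^2$. Put $\eta=\eps/(d+2)$. The compact set
$(1-\eta)\overline S$ lies in the relative interior of $S$ and hence in the
convex hull of finitely many points of $S$. Adding a sufficiently large upper
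bound on the trace therefore gives a compact spectrahedron of order $n+1$ whose
image $S'$ satisfies $(1-\eta)\overline S\subseteq S'\subseteq S$.

After removing the common kernel of its matrices (see~\cite{RG}), this
spectrahedron has order $n'\le n+1$ and contains a positive definite matrix.
After a congruence, the determinant is maximal at $\frac1{n'}\id$. Optimality
means that the trace is constant on the affine hull $\mathcal A$ of the
spectrahedron. Thus $S'=\pi(\mathcal A\cap\DD_{n'})$. The polytope
$P=\pi(\mathcal A\cap P_{n',\eta})$ has a lift of the required size, and
\[
    (1-\eta)S'+\eta p \ \subseteq \ P \ \subseteq \ S'
    \qquad\text{for } p=\pi(\tfrac1{n'}\id)\in S.
\]
By Minkowski's bound for the centroid of a convex body, $-p\in d\,\overline S$.
Hence
\[
    (1-\eps)S-\eta p \ \subseteq \ (1-\eps+\eta d)\overline S
    \ = \ (1-2\eta)\overline S \ \subseteq \ (1-\eta)S',
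\]
which gives $(1-\eps)S\subseteq P$.
\end{proof}

\section{Lattices and the approximating polytope}\label{sec:polytope}

Let $N=\binom{n+1}{2}$. For a symmetric matrix $X$ we denote by $X_1,\dots,X_N$
the entries on and above the diagonal, and we put $X\cdot X'=\sum_i X_iX'_i$ and
$\|X\|^2=X\cdot X$. For arbitrary $n\times n$-matrices we write
$\ip UV=\tr U^TV$.

Let $M$ be the least power of $16$ with $M\ge 8n^2/\eps$. Note that
$M\ge16n^2$. We use the parameters
\[
    R=M^s=16^m,\qquad \rho=\frac1R,\qquad \delta=M^4\rho^2,\qquad
    \gamma=\frac1{8N},
\]
where $s\ge2$ is an integer. The notation $x\lesssim y$ means $x\le M^e y$ for
an absolute constant $e$ that does not depend on $s$. We will need finitely
many inequalities of the form $M^e\rho^{1/4}\le1$, and we fix $s$ as an
absolute constant for which all of them hold.

The polytope will approximate a sublevel set of
\[
    F(X) \ = \ \tr X^{-1}+\|X\|^2 \qquad (X\succ0).
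\]
Let $\one$ be the all-ones matrix. For a \defn{color} $c\in\{0,\dots,2N-1\}$
consider the grid of symmetric matrices
$\Lambda_c=\rho\,(\Z^N+\frac{c}{2N}\one)$. The union $\Lambda$ of these grids is
a lattice. Diagonally shifted grids are a familiar device in computational
geometry; see, for example, \cite{Chan}. The elements of the finite set
\[
    \Gamma \ = \ \bset{C\in\Lambda}{\tfrac1M\id\preceq C\preceq2\,\id}
\]
are called \defn{centers}. Write a center as $C=L_CD_CL_C^T$ with $L_C$ unit
lower triangular and $D_C$ diagonal. The diagonal entries of $D_C$ lie between
the extreme eigenvalues of $C$, so $\frac12C\preceq L_CL_C^T\preceq MC$. It
follows that
\begin{equation}\label{eqn:norms}
    C^{-1},\ L_C,\ L_C^{-1} \quad\text{have operator norm at most } M.
\end{equation}

Put $H_C=H_C(X)=C^{-1}(X-C)C^{-1}$. The quadratic Taylor polynomial of
$\tr X^{-1}$ at $C\succ 0$ is
\[
    q_C(X) \ = \ \tr C^{-1}-\tr H_C+\ip{H_C}{CH_C}.
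\]
It is the maximum, over all $W\in\R^{n\times n}$, of the affine functions
\begin{align*}
    \ell_{C,W}(X) \ &= \ q_C(X)-\ip{H_C-W}{C(H_C-W)}\\
    &= \ \tr C^{-1}-\tr H_C+2\ip{W}{(X-C)C^{-1}}-\ip W{CW}.
\end{align*}
We keep finitely many of them. Let $\II_m=\{-16^m/2,\dots,16^m/2-1\}$ and
\[
    \WW_C \ = \ \bset{W}{L_C^TW=\delta b \text{ for some } b\in\II_m^{n\times n}}.
\]
Since $\delta R=M^4\rho$, the entries of every $W\in\WW_C$ are $\lesssim\rho$
in absolute value. Finally, we add the tangent plane of $\|X\|^2$ at $C$.

\begin{dfn}
For $C\in\Gamma$ and $W\in\WW_C$ consider the rational affine function
\[
    g_{C,W}(X) \ = \ \ell_{C,W}(X)+\|X\|^2-\|X-C\|^2,
\]
and let $g_C=\max_{W\in\WW_C}g_{C,W}$. We define
\[
    P \ = \ P_{n,\eps} \ = \
    \bset{X}{\tr X=1,\ g_C(X)\le\tfrac M4\text{ for all }C\in\Gamma}.
\]
\end{dfn}

Different centers are compared by means of an exact identity.

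\begin{lem}\label{lem:identity}
Let $B,C\succ0$. Put $E=X-B$, $\Delta=B-C$, $G=C^{-1}-B^{-1}$, and $H=H_B(X)$.
Then for every $W$
\[
    q_B(X)-\ell_{C,W}(X) \ = \
    \ip{G+H-W}{B(G+H-W)}+\ip{G-2W}{EG}-\ip W{\Delta W}.
\]
\end{lem}

\begin{proof}
We have $BG=\Delta C^{-1}$ and $BH=EB^{-1}$, and so $BG+BH+EG=(X-C)C^{-1}$.
Thus the terms on the right that involve $W$ add up to
$-2\ip W{(X-C)C^{-1}}+\ip W{CW}$. The other terms are $\ip H{BH}$ and
\begin{align*}
    \ip G{BG} \ &= \ \tr(C^{-2}\Delta)-\tr C^{-1}+\tr B^{-1},\\
    2\ip G{EB^{-1}}+\ip G{EG} \ &= \ \tr(C^{-2}E)-\tr(B^{-2}E).
\end{align*}
Their sum is $q_B(X)-\tr C^{-1}+\tr H_C$.
\end{proof}

All estimates will take place in the region
\[
    \Omega \ = \ \bset{X\succ0}{\tr X=1,\ F(X)\le\tfrac M2}.
\]

\begin{lem}\label{lem:local}
Let $X\in\Omega$ and let $B$ be a point of $\Lambda_c$ closest to $X$. Then $B$
is a center, and $L_B^TH_B(X)=\delta(a+r)$ with $a\in\II_m^{n\times n}$ and all
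$|r_{kj}|\le\frac12$. If $D_B=\mathrm{Diag}(d_1,\dots,d_n)$, then
\begin{equation}\label{eqn:gB}
    g_B(X) \ = \ q_B(X)-\delta^2\sum_{k,j}d_kr_{kj}^2+\|X\|^2-\|X-B\|^2
\end{equation}
and
\begin{equation}\label{eqn:close}
    \bigl|\,g_B(X)-F(X)+\|X-B\|^2\,\bigr| \ \le \ \tfrac14\gamma\rho^2.
\end{equation}
\end{lem}

\begin{proof}
The entries of $E=X-B$ are at most $\rho/2$ in absolute value, so its operator
norm is at most $n\rho/2\le1/M$. As $\frac2M\id\preceq X\preceq\id$, we get
$B\in\Gamma$. By~\eqref{eqn:norms}, the entries of $\delta^{-1}L_B^TH_B$ are at
most $nR/(2M)\le R/32$ in absolute value, and rounding them gives $a$. If
$L_B^TW=\delta b$, then
\[
    \ell_{B,W}(X) \ = \ q_B(X)-\delta^2\sum_{k,j}d_k(a+r-b)_{kj}^2 .
\]
This is maximal for $b=a$, which proves~\eqref{eqn:gB}. The Taylor remainder is
$\tr X^{-1}-q_B(X)=-\tr\bigl((B^{-1}E)^3X^{-1}\bigr)$, and
$\delta^2\lesssim\rho^4$. So the left side of~\eqref{eqn:close} is
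$\lesssim\rho^3$, and the claim follows from the choice of $s$.
\end{proof}

\begin{prop}\label{prop:sandwich}
We have $(1-\eps)\DD_n+\frac\eps n\id\subseteq P\subseteq\Omega\subseteq\DD_n$.
In particular, $P$ is a rational polytope.
\end{prop}

\begin{proof}
A matrix $X$ in the first set satisfies $F(X)\le n^2/\eps+1\le\frac M4-1$. For
$C\in\Gamma$ and $W\in\WW_C$, Lemma~\ref{lem:identity} with $B=X$ gives
$g_{C,W}(X)\le F(X)+\ip W{(X-C)W}$. The last term is $\lesssim\rho^2$ and hence
at most $1$. Thus $X\in P$.

In particular $\frac1n\id\in P$. If $P$ contained a point outside $\Omega$, then
the segment joining it to $\frac1n\id$ would contain a point $X\in P\cap\Omega$
with $F(X)=\frac M2$, because $F$ tends to infinity at the boundary of the
positive definite cone. But then~\eqref{eqn:close} gives a center $B$ with
$g_B(X)\ge\frac M2-1>\frac M4$.
\end{proof}

The colors serve the following purpose. If a point of $P$ is near a wall of the
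Voronoi cube of $B\in\Lambda_c$, then a center of another color is noticeably
closer to it, and so the inequalities belonging to $B$ are not tight.

\begin{lem}\label{lem:dichotomy}
Let $X\in P$, let $B$ be a point of $\Lambda_c$ closest to $X$, and let $E=X-B$.
Then $g_B(X)\le\frac M4-\gamma\rho^2$, or $2|E_i|\le(1-\gamma)\rho$ for all $i$.
\end{lem}

\begin{proof}
Suppose that $g_B(X)>\frac M4-\gamma\rho^2$, and let $B'$ be a point of
$\Lambda$ closest to $X$. Lemma~\ref{lem:local} applies to both $B$ and $B'$.
Since $g_{B'}(X)\le\frac M4$, we infer from~\eqref{eqn:close} that
$\|E\|^2-\|X-B'\|^2\le\frac32\gamma\rho^2$. Let $\sigma=\pm1$ satisfy
$\sigma E_i=|E_i|$, and let $\mathbf e_i$ be the $i$-th unit vector of $\R^N$.
The points $B+\frac{\sigma\rho}{2N}\one$ and
$B+\sigma\rho(\mathbf e_i-\frac1{2N}\one)$ lie in $\Lambda$. Adding their
squared distances to $X$ yields
\[
    2\|X-B'\|^2 \ \le \ 2\|E\|^2-2\rho|E_i|+(1-\tfrac1{2N})\rho^2 .
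\]
As $\frac1{2N}=4\gamma$, this gives $2\rho|E_i|\le(1-4\gamma+3\gamma)\rho^2$.
\end{proof}

\section{Certificates and integer variables}\label{sec:cert}

Let $\Sigma$ be a finite system of polynomial inequalities $\varphi\ge0$ and
equations $\psi=0$. A \defn{certificate} of degree $t$ for $p\ge0$ is an
expression of the polynomial $p$ as a sum of terms
\[
    u^2\varphi_1\cdots\varphi_k \qquad\text{and}\qquad u\,\psi ,
\]
where $u$ is a real polynomial of degree at most $t$, $0\le k\le t$, and the
$\varphi_i$ and $\psi$ come from $\Sigma$. From now on, degrees are called
\defn{bounded} if they are at most an absolute constant. All our systems and
polynomials have bounded degree. We write $\vdash p\ge q$ if $p-q\ge0$ has a
certificate of bounded degree, and $p\equiv q$ if there is one that uses only
terms of the second kind. The notation $\vdash|p|\le\mu$ stands for
$\vdash\pm p\le\mu$.

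Certificates give lifts by a standard construction; see~\cite{Las,GPT10}.

\begin{prop}\label{prop:moment}
Fix $t,e\ge1$. Let $\Sigma$ be a rational system of degree at most $e$ in
variables $(x,y)$. Then one can compute in polynomial time a rational lift of a
spectrahedral shadow $S_t(\Sigma)$ that contains the $x$-part of every solution
of $\Sigma$ and satisfies every affine inequality in $x$ that has a certificate
of degree $t$.
\end{prop}

\begin{proof}
Consider the linear functionals $\lambda$ on polynomials of degree at most
$(e+2)t$ with the following properties, where $u$ and $v$ range over the
monomials of degree at most $t$: we have $\lambda(1)=1$ and $\lambda(u\psi)=0$,
and the matrices $\bigl(\lambda(uv\varphi_1\cdots\varphi_k)\bigr)_{u,v}$ for
$k\le t$ are positive semidefinite. They form a spectrahedron with a
description of polynomial length. It contains the evaluations at solutions, and
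its elements are non-negative on every polynomial with a certificate of
degree~$t$. Let $S_t(\Sigma)$ be its image under $\lambda\mapsto\lambda(x)$.
\end{proof}

We will use three rules for producing certificates.

\emph{Sums.} Any number of certified inequalities can be added with
non-negative coefficients. This does not raise the degree.

\emph{Products.} If $\vdash p\ge0$ and $\vdash q\ge0$, then $\vdash pq\ge0$.
This raises the degree, so products will be nested only to bounded depth. In
particular, $\vdash|p|\le\mu$ and $\vdash|q|\le\nu$ imply
$\vdash|pq|\le\mu\nu$, since
\[
    2(\mu\nu\pm pq) \ = \ (\mu+p)(\nu\pm q)+(\mu-p)(\nu\mp q).
\]

\emph{Cases.} A variable $x$ is a \defn{bit} if $\Sigma$ contains the equation
$x^2=x$. To show $\vdash p\ge0$ it suffices to do so for each assignment of
values to a bounded number of bits, with the assignment added to $\Sigma$ as
equations. Indeed, multiply each certificate by the square of the indicator
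polynomial of its assignment, and take the sum. Note also that every affine
inequality in bits that is valid on the cube is certified, because
$x\equiv x^2$ and $1-x\equiv(1-x)^2$.

An \defn{integer variable} with range $\II_m$ is an expression
$a=\sum_{i<4m}2^ix_i-16^m/2$ in bits $x_i$. For an integer $w$ we have
$w^2\pm w\ge0$, and so $(\zeta+w)^2\pm w\ge2w\zeta$ for all real $\zeta$. The
heart of our construction is that the slope $w$, which can be of order $16^m$,
may be replaced by one of order $8^m$.

\begin{lem}\label{lem:integer}
Let $a$ be an integer variable with range $\II_m$, let $b\in\II_m$, and put
$w=a-b$. There is a polynomial $Y$ of bounded degree in the bits of $a$ such
that $\vdash|Y|\le3\cdot8^m$ and, for both signs and every polynomial $\zeta$ of
bounded degree,
\[
    \vdash \ (\zeta+w)^2\pm w \ \ge \ 2Y\zeta .
\]
In particular $\vdash w^2\pm w\ge0$. The degrees do not depend on $m$ or $b$.
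\end{lem}

The case $\zeta=0$ is close to the linear lifts of logarithmic size that are
known for polygons inscribed in a conic~\cite{BN,BFMP}. Like those, the proof
treats one scale at a time.

\begin{proof}
Shift $a$ and $b$ into $\{0,\dots,16^m-1\}$ and write them in base $16$, with
digits numbered from $0$. For $0\le k\le m$ we have $w=16^kw_k+e_k$, where
\[
    w_k=\lfloor a/16^k\rfloor-\lfloor b/16^k\rfloor
    \qquad\text{and}\qquad
    e_k=(a\bmod16^k)-(b\bmod16^k).
\]
Here $e_k$ is affine in the bits, and $\vdash|e_k|\le16^k-1$. Call the level $k$
\emph{close} if $w_k$ is congruent modulo $256$ to some $j_k\in\{-1,0,1\}$. Put
$y_k=16^kj_k+e_k$ if $k$ is close and $y_k=0$ otherwise. Closeness and $j_k$
depend only on the digits $k$ and $k+1$ of $a$. Hence $y_k$ is a polynomial of
bounded degree, and $\vdash|y_k|\le2\cdot16^k$ by cases. The level $m$ is always
close, and $y_m=w$.

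Take the weights $\omega_k=2^{-k-1}$ for $k<m$ and $\omega_m=2^{-m}$, which sum
to one, and let $Y=\sum_k\omega_ky_k$. The bound on $Y$ follows by summation.
Fix the sign and define
\[
    U_l=\pm1+2\sum_{k<l}\omega_ky_k,\qquad
    V_l=\sum_{k<l}\omega_ky_k^2,\qquad
    \Phi_l=2^{-l}y_l^2+U_ly_l-V_l .
\]
Then
\[
    (\zeta+w)^2\pm w-2Y\zeta \ = \ \sum_{k=0}^m\omega_k(\zeta+w-y_k)^2+\Phi_m ,
\]
so it remains to certify $\Phi_m\ge0$. Summing geometric series gives
\[
    \vdash|U_l|\le1+\tfrac27(8^l-1)
    \qquad\text{and}\qquad
    \vdash0\le V_l\le\tfrac1{63}128^l .
\]
The first bound is at most $8^l$ for all $l$ and at most $\frac38 8^l$ for
$l\ge1$. In particular $\vdash\Phi_l\le6\cdot128^l$.

Let $\theta_0=0$ and $\theta_l=\frac1{10}128^l$ for $l\ge1$. Put $\Psi_l=\Phi_l$
if $l$ is close and $\Psi_l=\theta_l$ otherwise. This is again a polynomial of
bounded degree. We have $\Psi_m=\Phi_m$, and $\vdash\Psi_0\ge0$ because
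$j_0^2\pm j_0\ge0$. By the rule for sums it suffices to show
$\vdash\Psi_{l+1}\ge\Psi_l$ for each $l<m$. For this we distinguish cases
according to the digits $l$, $l+1$, and $l+2$ of $a$.

If $l+1$ is not close, then $\Psi_{l+1}=12.8\cdot128^l$ exceeds both $\theta_l$
and the bound for $\Phi_l$. So let $l+1$ be close. Then $y_{l+1}=16^lj+e_l$,
where $j$ is $16j_{l+1}$ plus the difference of the $l$-th digits of $a$
and~$b$. This integer is fixed by the case, it is congruent to $w_l$ modulo
$256$, and $|j|\le31$. So $l$ is close if and only if $|j|\le1$.

If $|j|\le1$, then $y_{l+1}=y_l$, and the definitions give $\Phi_{l+1}=\Phi_l$.

If $|j|\ge2$, then $y_l=0$ and $\Psi_l=\theta_l$. With $\sigma$ the sign of $j$
we have $\vdash\sigma y_{l+1}\ge16^l$ and
\[
    \Phi_{l+1} \ = \ \sigma y_{l+1}\,\bigl(2^{-l-1}\sigma y_{l+1}+\sigma U_l\bigr)-V_l .
\]
For $l=0$ this is the constant $\frac12j^2\pm j\ge0$. For $l\ge1$ we obtain
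\[
    \vdash \ \Phi_{l+1} \ \ge \ 16^l\,(\tfrac12-\tfrac38)\,8^l-\tfrac1{63}128^l
    \ \ge \ \theta_l . \qedhere
\]
\end{proof}

\section{The algorithm}\label{sec:algorithm}

For each color $c$ we now set up a system $\Sigma_c$ that describes a point $X$
together with the data of Lemmas~\ref{lem:local} and~\ref{lem:dichotomy}. Its
variables are
\begin{itemize}
\item the free entries of two symmetric matrices $X$ and $J$, a unit lower
    triangular matrix $L$, an upper triangular matrix $K$, and
    $D=\mathrm{Diag}(d_1,\dots,d_n)$;
\item the bits of integer variables $\beta_1,\dots,\beta_N$ with range
    $\II_{m+1}$ and of integer variables $a_{kj}$, $1\le k,j\le n$, with range
    $\II_m$;
\item one more bit $z$.
\end{itemize}
We abbreviate
\begin{gather*}
    B=\rho\,(\beta+\tfrac c{2N}\one),\qquad E=X-B,\qquad H=JEJ,\qquad
    r=\delta^{-1}L^TH-a,\\
    h \ = \ \tr J-\tr H+\ip H{BH}-\delta^2\sum_{k,j}d_kr_{kj}^2,\qquad
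    g \ = \ h+\|X\|^2-\|E\|^2 .
\end{gather*}
Besides the equations for the bits, $\Sigma_c$ consists of
\begin{gather}
    \tr X=1,\qquad BJ=\id,\qquad B=LDL^T,\qquad BK=L,\label{eqn:S1}\\
    0\le d_k\le2,\qquad |J_{kj}|,\,|L_{kj}|,\,|K_{kj}|\le M^2,\qquad
    |r_{kj}|\le\tfrac12,\label{eqn:S2}\\
    2|E_i|\le(1-\gamma+\gamma z)\rho,\qquad
    g\le\tfrac M4-\gamma\rho^2z,\label{eqn:S3}
\end{gather}
for all indices, where a bound on an absolute value stands for two
inequalities. The system has bounded degree and $O(n^2m)$ variables and
constraints, and $m=O(\log(n/\eps))$.

\begin{prop}\label{prop:complete}
Every $X\in P$ extends to a solution of $\Sigma_c$.
\end{prop}

\begin{proof}
Choose $B$ and $a$ as in Lemma~\ref{lem:local}. The entries of a center are at
most $2$ in absolute value, so $\beta_i\in\II_{m+1}$. Put $J=B^{-1}$, $L=L_B$,
$D=D_B$, and $K=B^{-1}L_B=L_B^{-T}D_B^{-1}$. Then~\eqref{eqn:S1} holds,
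and~\eqref{eqn:S2} follows from~\eqref{eqn:norms} and Lemma~\ref{lem:local}.
By~\eqref{eqn:gB} we have $g=g_B(X)\le\frac M4$. To satisfy~\eqref{eqn:S3}, take
$z=1$ if the first alternative of Lemma~\ref{lem:dichotomy} holds and $z=0$
otherwise.
\end{proof}

\begin{thm}\label{thm:sound}
For every $C\in\Gamma\cap\Lambda_c$ and $W\in\WW_C$, the inequality
$g_{C,W}(X)\le\frac M4$ has a certificate of bounded degree from $\Sigma_c$.
\end{thm}

\begin{proof}
Throughout the proof $C$, $W$, and $b=\delta^{-1}L_C^TW$ are constants. Put
$\Delta=B-C$. Since $\|X-C\|^2-\|E\|^2=\|\Delta\|^2+2\Delta\cdot E$, we have
\begin{equation}\label{eqn:split}
    \tfrac M4-g_{C,W}(X) \ = \
    \bigl[\tfrac M4-g+\|\Delta\|^2+2\Delta\cdot E\bigr]
    +\bigl[h-\ell_{C,W}(X)\bigr].
\end{equation}
We show that the first bracket gains a multiple of $\|\Delta\|^2$ and that the
second loses a smaller one.

As $B$ and $C$ have the same color, $v_i=\Delta_i/\rho$ is the difference of
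$\beta_i$ and an element of $\II_{m+1}$. So $\vdash v_i^2\pm v_i\ge0$ by
Lemma~\ref{lem:integer}. The identities
\begin{align*}
    2(\mu\Delta_i^2+p\Delta_i)
    &= \rho\,(\mu\rho+p)(v_i^2+v_i)+\rho\,(\mu\rho-p)(v_i^2-v_i),\\
    2\mu(\Delta_i^2+\Delta_j^2)+4p\Delta_i\Delta_j
    &= (\mu+p)(\Delta_i+\Delta_j)^2+(\mu-p)(\Delta_i-\Delta_j)^2
\end{align*}
show that for a polynomial $p$ and a constant $\mu\ge0$
\begin{align}
    \vdash|p|\le\mu\rho \quad&\Longrightarrow\quad
    \vdash p\Delta_i\ge-\mu\Delta_i^2,\label{eqn:abs1}\\
    \vdash|p|\le\mu \quad&\Longrightarrow\quad
    \vdash p\Delta_i\Delta_j\ge-\tfrac\mu2(\Delta_i^2+\Delta_j^2).\label{eqn:abs2}
\end{align}

\emph{The first bracket.} Let $Q=\|\Delta\|^2+2\Delta\cdot E$. In the case
$z=0$, \eqref{eqn:S3} and~\eqref{eqn:abs1} give $\vdash Q\ge\gamma\|\Delta\|^2$.
In the case $z=1$ they give $\vdash Q\ge0$, and moreover
\[
    \vdash \ Q \ = \ \tfrac12\|\Delta\|^2+\tfrac12\|\Delta+2E\|^2-2\|E\|^2
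    \ \ge \ \tfrac12\|\Delta\|^2-\tfrac N2\rho^2 .
\]
Combining these two bounds with weights $1-\frac{2\gamma}N$ and $\frac{2\gamma}N$
yields $\vdash Q\ge\frac\gamma N\|\Delta\|^2-\gamma\rho^2$. In both cases the
last constraint in~\eqref{eqn:S3} leads to
\begin{equation}\label{eqn:gain}
    \vdash \ \tfrac M4-g+Q \ \ge \ \tfrac\gamma N\|\Delta\|^2 .
\end{equation}

\emph{The second bracket.} Put $G=C^{-1}-J$, $w=a-b$, and
$Z=L^TG-(L-L_C)^TW$, so that
\[
    L^T(G+H-W) \ = \ Z+\delta(w+r).
\]
The proof of Lemma~\ref{lem:identity} uses the inverse of $B$ only through a
bounded number of applications of $BJ=JB=\id$. Together with $B\equiv LDL^T$ it
shows that
\[
    h-\ell_{C,W}(X) \ \equiv \
    \delta^2\sum_{k,j}d_k\bigl[(\zeta_{kj}+w_{kj}+r_{kj})^2-r_{kj}^2\bigr]
    +\ip{G-2W}{EG}-\ip W{\Delta W},
\]
where $\zeta=Z/\delta$. Let $Y_{kj}$ be the polynomial that
Lemma~\ref{lem:integer} provides for $w_{kj}$. We multiply the two inequalities
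of that lemma by $\frac12+r_{kj}$ and $\frac12-r_{kj}$, respectively, and add
them. Omitting the indices, we get
\[
    \vdash \ (\zeta+w+r)^2-r^2 \ = \ (\zeta+w)^2+2rw+2r\zeta \ \ge \ 2(Y+r)\zeta .
\]
Since $d_k\ge0$, it follows that
\begin{equation}\label{eqn:error}
    \vdash \ h-\ell_{C,W}(X) \ \ge \
    2\delta\sum_{k,j}d_k(Y_{kj}+r_{kj})Z_{kj}
    -2\ip W{EG}-\ip W{\Delta W}+\ip G{EG}.
\end{equation}

Next we extract a factor $\Delta$ from $G$ and from $Z$. First,
$G\equiv J\Delta C^{-1}$. Second, $L\equiv BK$ gives
$L_C^{-1}L\equiv L_C^{-1}\Delta K+D_CL_C^TK$. The left side is unit lower
triangular and the last summand is upper triangular. Writing $\low$ for the
strictly lower triangular part, we find
\[
    L-L_C \ \equiv \ L_C\,\low(L_C^{-1}\Delta K).
\]
In view of~\eqref{eqn:norms} and~\eqref{eqn:S2}, every entry of $G$ and of $Z$
is therefore $\equiv\sum_ip_i\Delta_i$ for polynomials $p_i$ with
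$\vdash|p_i|\lesssim1$. The entries of $W$ and $E$ have certified bounds
$\lesssim\rho$. Finally, $8^m=R^{3/4}$ gives
\[
    \vdash \ |\delta\,(Y_{kj}+r_{kj})| \ \le \ 4\delta R^{3/4} \ = \ 4M^4\rho^{5/4}.
\]
Hence the first three terms on the right of~\eqref{eqn:error} together are
$\equiv\sum_ip_i\Delta_i$ with $\vdash|p_i|\lesssim\rho^{5/4}$. The fourth term
is $\equiv\sum_{i,j}p_{ij}\Delta_i\Delta_j$ with $\vdash|p_{ij}|\lesssim\rho$.
By~\eqref{eqn:abs1} and~\eqref{eqn:abs2} there is an absolute constant $e$,
independent of $s$, such that
\begin{equation}\label{eqn:loss}
    \vdash \ h-\ell_{C,W}(X) \ \ge \ -M^e\rho^{1/4}\|\Delta\|^2 .
\end{equation}
By the choice of $s$ we have $M^e\rho^{1/4}\le M^{-2}\le\gamma/N$.
Inserting~\eqref{eqn:gain} and~\eqref{eqn:loss} into~\eqref{eqn:split} finishes
the proof.
\end{proof}

Let $t$ be an absolute bound for the degrees in Theorem~\ref{thm:sound}. The
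construction is summarized in Algorithm~\ref{alg:lift}.

\begin{algorithm}[htb]
\caption{\emph{A polyhedral shadow that approximates the spectraplex}}
\label{alg:lift}
\begin{algorithmic}[1]
\Require Integers $n,k\ge1$; the accuracy is $\eps=2^{-k}$.
\State Compute the parameters $M,m,\rho,\delta,\gamma$ of
    Section~\ref{sec:polytope}.
\State For $c=0,\dots,2N-1$ write down the system $\Sigma_c$.
\State Compute the lifts of the shadows $S_t(\Sigma_c)$ in the variables $X$ by
    Proposition~\ref{prop:moment}.
\State Return the block-diagonal lift of $\bigcap_c S_t(\Sigma_c)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:plex}]
By Proposition~\ref{prop:complete}, each $S_t(\Sigma_c)$ contains $P$. It
satisfies $\tr X=1$ and, by Theorem~\ref{thm:sound}, all defining inequalities
of $P$ whose center has color $c$. Therefore
\[
    P \ = \ S_t(\Sigma_0)\cap\dots\cap S_t(\Sigma_{2N-1}).
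\]
The systems $\Sigma_c$ can be written down in time polynomial in $n$ and
$\log M$. Proposition~\ref{prop:moment} now gives the bounds on size and running
time, and Proposition~\ref{prop:sandwich} gives the inclusions.
\end{proof}

Apart from the value of the exponent, the dependence on $\eps$ cannot be
improved.

\begin{example}
Let $S$ be the unit disk, a spectrahedron of order $2$. A polygon $P$ with
$(1-\eps)S\subseteq P\subseteq S$ has $\Omega(\eps^{-1/2})$ edges. By~\cite{Ram},
every description of $P$ as a spectrahedron has order $\Omega(\eps^{-1/2})$. A
spectrahedral shadow of size $n$ has $2^{O(n^2)}$ vertices by a theorem of Fawzi
and Safey El Din~\cite{FS}, so every lift of $P$ has size
$\Omega\bigl(\sqrt{\log(1/\eps)}\bigr)$.\hfill$\diamond$
\end{example}

\subsection*{The complexity of detecting facets}
For a spectrahedron, the normal form of~\cite{BRS} provides at most $n$
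candidates for the faces of codimension one. For a shadow, these faces can be
the solutions of a system of quadratic equations. The dimension count behind
this is dual to the one used for vertices of spectrahedra by de Carli Silva and
Tun\c{c}el~\cite{CT}.

\begin{lem}\label{lem:facets}
Let $Q_1,\dots,Q_k$ be linearly independent symmetric matrices of order $k+1$
and let $\pi$ be the quotient map by their span. The image of the positive
semidefinite cone has a face of codimension one if and only if there is a real
$x\neq0$ such that $x^TQ_ix=0$ for all $i$ and $Q_1x,\dots,Q_kx$ are linearly
independent.
\end{lem}

\begin{proof}
The image has dimension $\binom{k+1}2+1$. A face of codimension one is exposed
by a supporting linear form, that is, by a non-zero $Y\succeq0$ orthogonal to
all $Q_i$. The face exposed by such a $Y$ is the image of
$\{X\succeq0:XY=0\}$, a cone of dimension $\binom{k+2-\mathrm{rk}\,Y}{2}$. So it
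has codimension one precisely if $Y=xx^T$ has rank one and $\pi$ is injective on
$\{X:Xx=0\}$. The latter says that the vectors $Q_ix$ are independent.
\end{proof}

It remains to make solutions non-singular. We do this with a generic
perturbation, which we simulate by repeated squaring as in Koiran~\cite{Koi}.

\begin{proof}[Proof of Theorem~\ref{thm:facets}]
The problem is in $\exists\R$: we ask for a non-zero linear form whose pullback
under $\pi$ is positive semidefinite, and for $d-1$ positive semidefinite
matrices with linearly independent images in its kernel.

By~\cite{AAM}, it is $\exists\R$-complete to decide whether a system of
equations of the forms $x_i=1$, $x_i+x_j=x_k$, and $x_ix_j=1$ has a solution
with all $x_i\in[\frac12,2]$. Express each range condition as
$(4x_i-5)^2+(x_i')^2=9$ with a new variable $x_i'$, and let $f$ be the sum of
the squares of all equations. This is a non-negative quartic in, say, $\nu$
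variables that grows like the fourth power of the norm. We have to decide
whether it has a zero. For parameters $\alpha_0,\dots,\alpha_\nu$ consider the
square system
\begin{equation}\label{eqn:square}
    \nabla f(x)=(\alpha_1,\dots,\alpha_\nu),\qquad f(x)+y^2=\alpha_0 .
\end{equation}
By effective quantifier elimination~\cite[Thm.~14.16]{BPR}, whether it has a
real solution with invertible Jacobian depends only on the signs at $\alpha$ of
certain integer polynomials of degree and coefficient bit size at most
$2^\kappa$. Here $\kappa$ is a fixed polynomial in the input length. Put
$\alpha_i=2^{-2^{(i+1)\tau}}$ for an integer $\tau\ge\kappa+2$. The values of
distinct monomials of degree at most $2^\kappa$ are then distinct powers of
$2^{-2^\tau}$, and their order does not depend on $\tau$. The largest monomial
that occurs determines the sign of each polynomial. So the answer is the same
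for all $\tau\ge\kappa+2$, and we may find it by letting $\tau\to\infty$.

If $f$ has no zero, then eventually $\alpha_0<\min f$ and~\eqref{eqn:square} has
no solution. Suppose that $f$ has a zero. The critical values of $\nabla f$ lie
in an algebraic hypersurface, which $(\alpha_1,\dots,\alpha_\nu)$ eventually
avoids by the same comparison of monomials. A minimizer $x$ of
$f(x)-\sum_{i\ge1}\alpha_ix_i$ stays bounded, so $f(x)=O(\alpha_1)<\alpha_0$.
This gives a solution with invertible Hessian and $y\neq0$. Thus, for
$\tau=\kappa+2$, the system~\eqref{eqn:square} has a non-singular real solution
if and only if $f$ has a zero.

The $\nu+1$ polynomials of~\eqref{eqn:square}, including the constants
$\alpha_i$, can be computed in polynomially many steps $z=q$. Here $z$ is a new
variable and $q$ is a polynomial of degree at most two in the earlier ones. For
each of the $\nu+1$ outputs $z$ we take two more new variables $u,v$ and impose
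$z=uv$, $u=0$, and $v=0$. The result is a square system whose non-singular
solutions correspond to those of~\eqref{eqn:square}. Homogenize every equation
to a quadratic form $Q_i$ with a new variable $x_0$. Where $x_0=0$, the
gradients of $x_0u$ and $x_0v$ are linearly dependent. At a common zero with
$x_0=1$, Euler's identity shows that the gradients of the $Q_i$ are independent
exactly if the affine solution is non-singular.

Finally, suppose that $\sum_i\lambda_iQ_i\succeq0$. A variable whose square does
not occur in a positive semidefinite form does not occur in it at all. Applied
to the variables $u$ and $v$, this shows that the equations containing them
have multiplier zero. Applied to the steps $z=q$ in reverse order, it shows that
all $\lambda_i$ vanish. So the $Q_i$ are independent, and
Lemma~\ref{lem:facets} completes the reduction. Moreover, $\ker\pi$ meets the
positive semidefinite cone only in the origin, and hence the image is closed
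and pointed.
\end{proof}

Theorem~\ref{thm:facets} concerns the existence of a single facet. The exact
complexity of deciding whether a spectrahedral shadow is a polyhedron is not
settled here.

\end{document}
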